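# Difference-in-Differences for Ordinal Outcomes with Many Small Groups: The Price of a Finite Latent Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamauchi (2020) identifies treatment effects on an ordinal outcome through a latent location-scale model whose error has a known distribution with variance one. I ask how much of this survives when the model holds group by group, with three response categories, unrestricted group locations and scales, and $m$ independent respondents per group and period. The effect is then in general only partially identified. I prove a lower bound for every finite-variance error with a continuous positive density. If the latent scale grows over time and the trend is off one exceptional line, the worst-case width of the identified set is not $O(m^{-3})$. Under the same conditions, no balanced design with $N$ answers has worst-case error $O(N^{-3/8})$. Both exponents are sharp, since Student errors attain every smaller one. An explicit heavy-tailed error escapes both bounds and gives error $O(\sqrt{\log N/N})$. For real-analytic error distributions, I also find the exact $m$ at which the trend becomes generically locally identified. It is infinite for the probit and the logit, and its smallest value under finite variance is six.

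## 1 Introduction

A linear difference-in-differences (DID) analysis tolerates any number of fixed effects. If all neighborhoods share an additive trend, so does every union of neighborhoods, and one respondent from each is enough. Nonlinear versions of parallel trends need not survive pooling, so the level at which they are imposed matters.

For ordinal outcomes, Yamauchi (2020) combines a threshold model, a location-scale family for the latent variable, and a quantile restriction taken from Athey and Imbens (2006). He obtains point identification and a root-$n$ consistent estimator for any known latent error distribution, or *link*, with mean zero and variance one. His model has one location and one scale per treatment arm and period. In this paper, I determine how far those conclusions extend when every small group has its own location and scale.

The main result is a limit that no finite-variance link with a continuous positive density can pass. Suppose the latent scale increases between the periods, and the trend is not a pure rescaling about one particular point. Then the identified set can be wider than $m^{-3}$ by a power of $m$, for infinitely many group sizes $m$. Uniform root-$n$ estimation from $n$ groups is impossible with $O(n^{1/3})$ respondents in each. Student links approach both exponents. The moment condition, which plays no role in the original identification argument, is what creates the limit: one link without it gives exponentially narrow sets and needs only $O(\log n)$ respondents per group.

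The problem belongs to the literature on incidental parameters. Chamberlain (2010) singles out the logit in two-period binary panels with a location effect. Davezies, D'Haultfœuille and Mugnier (2020) find further identifying links for longer panels, using the functional differencing of Bonhomme (2012). Dhaene and Weidner (2023) study the binary, location-only version of the present design. Bounds and approximations for average effects are given by Chernozhukov et al. (2013), Davezies, D'Haultfœuille and Laage (2021), Botosaru and Muris (2022) and Beyhum et al. (2026). I know of no earlier lower bound on the rate that holds across links and is sharp over them.

The statistical tools are mostly established. The duality between moment matching and polynomial approximation is used by Lepski, Nemirovski and Spokoiny (1999), and estimators defined by a bias-variance program are analyzed by Polyanskiy and Wu (2019). The effective degree $\min\{m,\sqrt{m\log n}\}$ for binomial mixtures comes from Tian, Kong and Valiant (2017) and Vinayak et al. (2019); see also Lee and Kennedy (2026). The new step uses the fact that location-scale trends do not commute. It adapts a familiar idea from one-dimensional dynamics, that a commutator has derivative one at a common fixed point and so moves nearby points slowly (see Navas, 2011).

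Section 2 explains why the group level matters. Section 3 states the model and the general results, and Section 4 evaluates them for four links. Section 5 concludes. The proofs are in Appendix A.

## 2 Zip Codes in the Gun Control Study

### 2.1 The level at which trends are parallel

Yamauchi studies how nearby mass shootings affect answers to a three-category question on gun laws. Treatment is assigned by zip code, and the 16,620 respondents live in 9,042 zip codes. Places plausibly differ in both their average opinion and their internal disagreement. One would therefore like to give each its own location and scale, and assume only that they share a trend. Resampling zip codes, as the original study does, adjusts the standard errors but leaves the estimator's limit unchanged.

### 2.2 The difficulty with pooling

Suppose every control group has response probabilities $(1/3,1/3,1/3)$ at baseline and $(0.4,0.2,0.4)$ afterward. The treated groups are of three equally common types. At baseline, type $j$ chooses category $j$ with probability $1-2\epsilon$ and each other category with probability $\epsilon$. All groups follow the same latent trend, and the treatment does nothing.

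The pooled baseline distributions agree, so the pooled method imputes $(0.4,0.2,0.4)$ for the treated arm. A nearly unanimous group stays nearly unanimous under a fixed trend, however, so the true counterfactual tends to $(1/3,1/3,1/3)$ as $\epsilon\to0$. The method then reports an effect of about 13 percentage points on the middle category.

This does not contradict the original results, whose assumptions concern the pooled arms. It shows that the group-level model needs its own analysis.

## 3 The Limits of the Methodology

### 3.1 The setup

There are $n\ge2$ control groups ($D_g=0$) and $n$ treated groups ($D_g=1$). Groups are independent, and identically distributed within each arm. In each period $t\in\{0,1\}$ we observe $m$ answers $Y_{git}\in\{0,1,2\}$ from each group. These are the untreated outcomes $Y_{git}(0)$, except that treated groups report $Y_{gi1}(1)$ in period 1. The $m$ outcomes $Y_{gi1}(1)$ of a group share a marginal law, and their joint law with the group's other variables is unrestricted.

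Fix $j\in\{1,2\}$. The target is the cumulative effect

$$\Delta_j=\mathbb P(Y_{gi1}(1)\ge j\mid D_g=1)-\mathbb P(Y_{gi1}(0)\ge j\mid D_g=1).$$

The next three assumptions are group-level versions of Yamauchi's.

**Assumption 1** (Thresholds). For fixed cutoffs $\kappa_1<\kappa_2$, we have $Y_{git}(0)=\mathbf 1\{Y^*_{git}\ge\kappa_1\}+\mathbf 1\{Y^*_{git}\ge\kappa_2\}$.

**Assumption 2** (Group location and scale). We have $Y^*_{git}=\mu_{gt}+\sigma_{gt}U_{git}$ with $\sigma_{gt}>0$. The errors are independent copies of $U$ and are independent of the group parameters. The distribution function $F$ of $U$, called the link, is known and has a continuous positive density $f$ on $\mathbb R$.

**Assumption 3** (Common distributional trend). Let $F_{gt}(y)=F((y-\mu_{gt})/\sigma_{gt})$. The map $F_{g0}\circ F_{g1}^{-1}$ is the same for all groups.

These assumptions are maintained throughout. Moment conditions on $U$ are stated where they are used.

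Assumption 3 says that

$$\alpha=(\mu_{g0}-\mu_{g1})/\sigma_{g1}\qquad\text{and}\qquad\beta=\sigma_{g0}/\sigma_{g1}$$

do not depend on $g$. I call $\theta=(\alpha,\beta)$ the *trend*. The latent scale grows when $\beta<1$. With $Q=F^{-1}$, define

$$r_\theta(v)=F(\alpha+\beta Q(v)),$$

which extends to an increasing homeomorphism of $[0,1]$. Standardizing $U$ changes neither $\beta$ nor the family of these maps, so "variance one" amounts to "finite variance."

Let $V_l=F_{g0}(\kappa_l)$ and $V_l'=F_{g1}(\kappa_l)$ for $l=1,2$. Then $V_l'=r_\theta(V_l)$. As $(\mu_{g0},\sigma_{g0})$ varies, $(V_1,V_2)$ ranges over $\mathcal T=\{0<v_1<v_2<1\}$. Its law $G_d$ in arm $d$ is unrestricted, and

$$\Delta_j=\int r_\theta(v_j)\,dG_1-\mathbb P(Y_{gi1}<j\mid D_g=1).\tag{3.1}$$

### 3.2 Identification

Suppose first that $\theta$ is known, which can only narrow the identified set for $\Delta_j$. Let $\operatorname{wid}_m(\theta,G_1)$ be the width of that set. By (3.1), it is the diameter of the set of values $\int r_\theta(v_j)\,dG$, over laws $G$ that give the same distribution of baseline answers as $G_1$.

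Write $\|\cdot\|$ for the supremum norm on $[0,1]$, and $E_m(h)$ for the distance in that norm from $h$ to the polynomials of degree at most $m$. The first proposition is an instance of classical duality.

**Proposition 1** (Worst-Case Width). For every link, trend and $m$,

$$\sup_{G_1}\operatorname{wid}_m(\theta,G_1)=2E_m(r_\theta).$$

The question is therefore how close to polynomials a single link can make the maps $r_\theta$. The next proposition is the main result.

**Proposition 2** (The Cubic Barrier). Let $p\ge1$.

(a) Suppose $\mathbb E|U|^p<\infty$. There are $s\in(2,2+2/p)$ and $x_*\in\mathbb R$, depending only on $F$ and $p$, such that every trend with

$$\beta<1\qquad\text{and}\qquad\alpha\ne(1-\beta)x_*\tag{3.2}$$

satisfies $\limsup_m m^sE_m(r_\theta)=\infty$. For each such trend there is a single law $G_1$ with $\limsup_m m^s\operatorname{wid}_m(\theta,G_1)=\infty$.

(b) For every $s<2+2/p$, some Student link with $\mathbb E|U|^p<\infty$ has $E_m(r_\theta)=O(m^{-s})$ for every $\theta$.

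With $p=2$, the exponents that a finite-variance link can guarantee for all trends are exactly those below three. Condition (3.2) admits trends arbitrarily close to no change.

The idea of the proof is as follows. Fast polynomial approximation forces $r_\theta$ to be almost linear near zero. If two noncommuting trends have this property, their commutator is a shift of the latent variable that barely changes tail probabilities. Only a heavy tail is that insensitive to a shift.

### 3.3 Estimation

Fix $F$, $\theta$ and $G_0$. The worst-case risk of an estimator $\widetilde\Delta$ is

$$R_{n,m}(\widetilde\Delta)=\sup\mathbb E|\widetilde\Delta-\Delta_j|,$$

where the supremum is over $G_1$ and the law of the treated potential outcomes. Positive constants $c$ and $C$ may depend on $F$, $\theta$, $G_0$ and any fixed exponents, but not on $n$ or $m$.

Call a link *regular* if $F$ is infinitely differentiable and $(1+|x|)f(x)$ is bounded. For regular links I use a two-step estimator that requires no knowledge of $\theta$ or $G_0$.

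The first step estimates the trend. Take a function $\pi$, positive on $(0,1)$, such that $\pi$ and $\pi Q$ extend smoothly to $[0,1]$. Put $\Pi=\pi(V_1)\pi(V_2)\pi(V_1')\pi(V_2')$. Since $Q(V_l')=\alpha+\beta Q(V_l)$, expectations over control groups satisfy

$$\beta=\frac{\mathbb E[\Pi\{Q(V_2')-Q(V_1')\}]}{\mathbb E[\Pi\{Q(V_2)-Q(V_1)\}]},\qquad \alpha=\frac{\mathbb E[\Pi\{Q(V_1')-\beta Q(V_1)\}]}{\mathbb E[\Pi]}.\tag{3.3}$$

Both denominators are positive. For any chosen integer $K$, Lemma 6 estimates these expectations with bias $O(m^{-K})$. Substitution gives $\widehat\theta$.

One link allows the bias to be removed entirely. I call it the *rational link*:

$$Q(v)=\frac1{1-v}-\frac1v.\tag{3.4}$$

This is Tukey's lambda distribution with parameter $-1$, which has no mean. With $\pi(v)=v(1-v)$, every integrand in (3.3) is a polynomial, and it has an unbiased estimator once $m\ge4$.

The second step estimates the counterfactual. For $b\in\mathbb R^{m+1}$, let $B_mb(v)=\sum_{x=0}^m b_x\binom mxv^x(1-v)^{m-x}$, and define

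$$\Lambda(h)=\min_b\Big\{\|B_mb-h\|+n^{-1/2}\max_x|b_x|\Big\}.$$

Let $\widehat b$ be a measurably chosen minimizer for $h=r_{\widehat\theta}$. With $X_{gt}$ the number of answers below $j$ in group $g$ and period $t$, set

$$\widehat\Delta=\frac1n\sum_{g:D_g=1}\Big(\widehat b_{X_{g0}}-\frac{X_{g1}}m\Big).$$

**Proposition 3** (Risk Bounds).

(a) For every link and every estimator, even one that uses $\theta$ and $G_0$,

$$R_{n,m}\ge\max\Big\{\tfrac12E_{k^+}(r_\theta),\ cn^{-1/2}\Big\},\qquad k^+=\min\Big\{m,\big\lceil3\sqrt{m\log(nm)}\big\rceil\Big\}.$$

(b) If the link is regular, $E_k(r_\theta)=O(k^{-s})$ and $K\ge s>0$, then

$$R_{n,m}(\widehat\Delta)\le C\Big[n^{-1/2}+\min\big\{m,\sqrt{m\log n}\big\}^{-s}\Big].$$

If $E_k(r_\theta)\asymp k^{-s}$, this is the order of the minimax risk for all $n$ and $m$.

(c) For the rational link and $m\ge4$, the unbiased first step gives $R_{n,m}(\widehat\Delta)\le C(n^{-1/2}+e^{-cm})$.

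Together, Propositions 2 and 3 limit what any balanced design can achieve. Let $N$ be a budget of answers, so that a design must satisfy $4nm\le N$.

**Proposition 4** (The Exponents $1/3$ and $3/8$).

(a) Suppose $U$ has finite variance, and take $x_*$ from Proposition 2 with $p=2$. There are $a>1/3$ and $\eta<3/8$ such that the following hold for every $G_0$ and every trend satisfying (3.2).

- If $m=O(n^a)$, no sequence of estimators has $R_{n,m}=O(n^{-1/2})$.
- No choice of a design and an estimator for each $N$ has $R_{n,m}=O(N^{-\eta})$.

(b) Given any $a>1/3$ and $\eta<3/8$, some Student link with finite variance attains both rates for every $\theta$ and $G_0$. That is, $R_{n,m}(\widehat\Delta)=O(n^{-1/2})$ whenever $m\ge n^a$, and a suitable design has $R_{n,m}(\widehat\Delta)=O(N^{-\eta})$.

Under the rational link, by contrast, taking $m$ to be a large multiple of $\log N$ in Proposition 3(c) gives risk $O(\sqrt{\log N/N})$.

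### 3.4 Identifying the trend from groups of fixed size

One might hope that at least $\theta$ is identified when $m$ is fixed. Only control groups carry information about it, since the treated outcomes are unrestricted.

Call a real-analytic link *algebraic* if $H(x,F(x))\equiv0$ for some nonzero polynomial $H(x,v)$. We may take $H$ to be real and irreducible over $\mathbb C$. Let $d_x$ and $d_v$ be its degrees in $x$ and $v$. Set $m^*=d_xd_v$ for an algebraic link, and $m^*=\infty$ otherwise.

**Proposition 5** (The Exact Group Size for the Trend). Let $F$ be real analytic. Parts (a) and (b) hold for Lebesgue-almost every $\theta$.

(a) If $m<m^*$ and $G_0$ has full support, the identified set for the trend contains a neighborhood of $\theta$.

(b) If $m\ge m^*$, then $\theta$ is isolated in its identified set for a collection of laws $G_0$ that is open and dense in total variation.

(c) Always $m^*\ge2$, and the rational link attains this value. If $U$ has finite variance, then $m^*\ge6$. This value is attained by $U=2\sinh(L/3)$ with $L$ standard logistic.

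The last link belongs to the family of Tadikamalla and Johnson (1982). Algebraic links have power tails, so the probit and the logit both have $m^*=\infty$. The special position of the logit in binary panels is thus lost once the scale may change.

## 4 Findings for Particular Links

Yamauchi names the normal, logistic and Student distributions as candidate links. They behave quite differently here.

**Proposition 6** (Rates for Four Links). The worst-case width, and the smallest worst-case risk over estimators and designs with $4nm\le N$, are as follows.

| Link | Trends covered | Width | Smallest risk |
|---|---|---|---|
| Probit | $\theta\ne(0,1)$ | $m^{-2\beta^2+o(1)}$ | $N^{-\beta^2/(2\beta^2+1)+o(1)}$ |
| Logit | $\beta$ not an integer | $\asymp m^{-2\beta}$ | $N^{-\beta/(2\beta+1)+o(1)}$ |
| Student $t_\nu$, $\nu>1$ | $\alpha\ne0$ | $\asymp m^{-2-2/\nu}$ | $N^{-(\nu+1)/(3\nu+2)+o(1)}$ |
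| Rational | all | $O(e^{-cm})$ | $N^{-1/2+o(1)}$ |

The Student upper bounds also hold when $\alpha=0$.

For example, if the latent standard deviation grows by a quarter, then $\beta=0.8$. The best exponent of $N$ is about $0.28$ under the probit, $0.31$ under the logit, and $0.36$ under $t_3$ with $\alpha\neq0$.

## 5 Concluding Remarks

With unrestricted group locations and scales, the tail of the link governs the worst-case precision of ordinal DID. When the latent scale grows and the trend is off the exceptional line, finite variance caps the exponents at $3$ for identification and $3/8$ for estimation.

Three qualifications apply. First, the lower bound that covers all links holds along a subsequence of group sizes. Bounds for every large $m$ are proved only for the first three links in Section 4. Second, the bound is driven by nearly unanimous groups. If response probabilities are known to stay away from zero and the link is analytic, the argument for Proposition 1 gives exponentially small widths. Third, the link is an assumption about the population, so the fast rates of the rational link are available only when it is correct.

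## References

Athey, S. and G. Imbens (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74, 431–497.

Beyhum, J., G. Dhaene, C. Pakel and M. Weidner (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bingham, N., C. Goldie and J. Teugels (1987). *Regular Variation*. Cambridge University Press.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Botosaru, I. and C. Muris (2022). Identification of time-varying counterfactual parameters in nonlinear panel models. arXiv:2212.09193.

Chamberlain, G. (2010). Binary response models for panel data: Identification and information. *Econometrica* 78, 159–168.

Chernozhukov, V., I. Fernández-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81, 535–580.

Davezies, L., X. D'Haultfœuille and L. Laage (2021). Identification and estimation of average marginal effects in fixed effects logit models. arXiv:2105.00879.

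Davezies, L., X. D'Haultfœuille and M. Mugnier (2020). Fixed effects binary choice models with three or more periods. arXiv:2009.08108.

DeVore, R. and G. Lorentz (1993). *Constructive Approximation*. Springer.

Dhaene, G. and M. Weidner (2023). Approximate functional differencing. arXiv:2301.13736.

Ditzian, Z. and V. Totik (1987). *Moduli of Smoothness*. Springer.

Lee, J. and E. Kennedy (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Navas, A. (2011). *Groups of Circle Diffeomorphisms*. University of Chicago Press.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.

Tadikamalla, P. and N. Johnson (1982). Systems of frequency curves generated by transformations of logistic variables. *Biometrika* 69, 461–465.

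Tian, K., W. Kong and G. Valiant (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems* 30.

Vinayak, R. K., W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

Yamauchi, S. (2020). Difference-in-differences for ordinal outcomes: Application to the effect of mass shootings on attitudes toward gun control. arXiv:2009.13404.

# Appendix

## A Proofs of Propositions

I use four published facts. For the first two, see DeVore and Lorentz (1993, Chapters 4 and 7).

**(F1) Markov.** A polynomial $q$ of degree at most $k$ satisfies $\|q'\|\le2k^2\|q\|$.

**(F2) Bernstein.** Let $\mathcal E_t=\{z\in\mathbb C:|z|+|1-z|\le\cosh t\}$. A polynomial $q$ of degree at most $k$ satisfies $|q|\le e^{kt}\|q\|$ on $\mathcal E_t$. If $t>0$ and $h$ is analytic and bounded by $M$ on $\mathcal E_t$, then $E_k(h)\le2Me^{-kt}/(e^t-1)$.

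**(F3) Ditzian and Totik** (1987, Theorems 2.1.1 and 7.2.1). If $h^{(K-1)}$ is absolutely continuous on $[0,1]$ and $m>K$, then

$$E_m(h)\le C_Km^{-K}\operatorname*{ess\,sup}_v\,\{v(1-v)\}^{K/2}|h^{(K)}(v)|.$$

**(F4) Potter** (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6). Let $\omega$ be regularly varying at zero with index $\gamma$, meaning that it is measurable, positive near zero, and $\omega(yv)/\omega(v)\to y^\gamma$ as $v\to0$ for all $y>0$. For each $\epsilon>0$ and all sufficiently small $u,v$,

$$\omega(u)/\omega(v)\le2\max\{(u/v)^{\gamma-\epsilon},(u/v)^{\gamma+\epsilon}\}.$$

For a continuous function $h$, let $q_i$ be its best approximation of degree at most $2^i$. The *dyadic pieces* of $h$ are $h_0=q_0$ and $h_i=q_i-q_{i-1}$. They sum uniformly to $h$, and $\|h_i\|\le2E_{2^{i-1}}(h)$ for $i\ge1$.

### A.1 Lemmas

**Lemma 1** (What the data reveal). The law of a group's baseline answers determines, and is determined by, the moments of $(V_1,V_2)$ of total degree at most $m$. The same holds for the law of all answers of a control group and the moments

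$$\mathbb E\big[V_1^{a_1}V_2^{a_2}(V_1')^{b_1}(V_2')^{b_2}\big],\qquad a_1+a_2\le m,\quad b_1+b_2\le m.$$

*Proof.* Given the group parameters, the probability of any pattern of answers is a linear combination of these monomials. Conversely, each monomial is the conditional probability that specified distinct answers fall below specified categories. ∎

**Lemma 2** (Moment matching). For $k\ge1$ and $\delta>0$ there are laws $G,\widetilde G$ on $\mathcal T$ with equal moments of total degree at most $k$ and

$$\int r_\theta(v_j)\,d(G-\widetilde G)\ge2E_k(r_\theta)-\delta.$$

The conditional law of the baseline answers given $X_{g0}$ is the same under both.

*Proof.* Let $E_k^\epsilon$ be the error of best approximation to $r_\theta$ on $[\epsilon,1-\epsilon]$. As $\epsilon\to0$, the best approximations stay bounded on $[1/4,3/4]$, so a subsequence converges coefficientwise. Hence $E_k^\epsilon\to E_k(r_\theta)$.

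If $E_k(r_\theta)=0$, take both laws to be the same point mass. Otherwise let $\epsilon$ be small. By the Hahn–Banach and Riesz theorems, some signed measure of norm one on $[\epsilon,1-\epsilon]$ annihilates polynomials of degree at most $k$ and integrates $r_\theta$ to $E_k^\epsilon$. Its positive and negative parts each have mass $1/2$. Double them and map them into $\mathcal T$, by $v\mapsto(v,(1+v)/2)$ if $j=1$ and by $v\mapsto(v/2,v)$ if $j=2$.

These maps are affine, so the moments still agree. The response probabilities are $(v,\frac{1-v}2,\frac{1-v}2)$ or $(\frac v2,\frac v2,1-v)$, so $X_{g0}$ is sufficient for $v$. ∎

**Lemma 3** (Fast approximation forces a linear endpoint). Let $h$ be continuous with $h(0)=0$. If $E_m(h)=O(m^{-2-2\rho})$ with $0<\rho<1$, then $h(v)=\lambda v+O(v^{1+\rho})$ for some $\lambda$.

*Proof.* The dyadic pieces satisfy $\|h_i\|\le C4^{-i(1+\rho)}$. By (F1), $\|h_i'\|\le C4^{-i\rho}$ and $\|h_i''\|\le C4^{i(1-\rho)}$. Thus $\lambda=\sum_ih_i'(0)$ converges, and

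$$|h(v)-\lambda v|\le\sum_i|h_i(v)-h_i(0)-vh_i'(0)|\le C\sum_{4^i\le1/v}v^24^{i(1-\rho)}+C\sum_{4^i>1/v}v4^{-i\rho}.$$

Both sums are $O(v^{1+\rho})$. ∎

**Lemma 4** (Endpoint singularities). Let $h$ be continuous on $[0,1]$ and smooth inside. Let $\gamma>0$ and let $K>2\gamma$ be an integer. Put $\omega_0(v)=v^K|h^{(K)}(v)|$ and $\omega_1(v)=v^K|h^{(K)}(1-v)|$.

(a) If $\omega_0+\omega_1=O(\omega)$ near zero, with $\omega$ regularly varying of index $\gamma$, then $E_m(h)=O(\omega(m^{-2}))$.

(b) If $\omega_0$ is regularly varying of index $\gamma$, then $E_m(h)\ge c\,\omega_0(m^{-2})$ for large $m$.

*Proof.* (a) Let $\epsilon=m^{-2}$. Replace $h$ on $[0,\epsilon]$ and $[1-\epsilon,1]$ by its Taylor polynomials of degree $K-1$ at $\epsilon$ and $1-\epsilon$. By the integral form of the remainder and (F4), the change is at most $C\int_0^\epsilon\omega(u)\,du/u\le C\omega(\epsilon)$. For the modified function, the supremum in (F3) is at most $C\epsilon^{-K/2}\omega(\epsilon)$, by (F4) and $\gamma<K/2$. Now apply (F3).

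(b) Choose $\delta$ so that $h^{(K)}$ has one sign on $(0,\delta]$, say positive, and (F4) holds there with exponents $\gamma/2$ and $3\gamma/2$. Let $\epsilon=\delta m^{-2}$, and let $T$ be the Taylor polynomial of $h$ of degree $K-1$ at $\epsilon$. On $[0,m^2]$ define

$$\phi_m(y)=\frac{(h-T)(\epsilon y)}{\omega_0(\epsilon)}=\int_1^y\frac{(y-u)^{K-1}}{(K-1)!}\,u^{-K}\,\frac{\omega_0(\epsilon u)}{\omega_0(\epsilon)}\,du.$$

Then $|\phi_m(y)|\le C(1+y)^K$. On $(0,1)$, $\phi_m$ converges pointwise to a function whose $K$th derivative is $y^{\gamma-K}$.

Suppose the claim fails. Since $\omega_0(\epsilon)\asymp\omega_0(m^{-2})$, along a subsequence there are polynomials $q_m$ of degree at most $m$ with $\sup_{[0,m^2]}|q_m-\phi_m|\to0$. Put $y(w)=-m^2(1-w)^2/(4w)$. The function

$$\frac{w^m\,q_m(y(w))}{\{1+m(1-w)\}^{2K}}$$

is analytic on the closed unit disc. On the unit circle, $y(w)\in[0,m^2]$ and $|1+m(1-w)|^2\ge1+4y(w)$. The function is therefore bounded on the circle, and hence on the disc, uniformly in $m$.

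Every complex $y$ with $|y|\le1$ equals $y(w)$ for some $w$ with $|w|\le1$ and $|1-w|\le2/m$. So the $q_m$ are uniformly bounded on $|y|\le1$. By Montel's theorem, a subsequence converges to a function analytic in $|y|<1$. Its $K$th derivative equals $y^{\gamma-K}$ on $(0,1)$, which is unbounded at zero. This is a contradiction. ∎

The next lemma is related to a bound of Vinayak et al. (2019) for Chebyshev polynomials. Their bound has a prefactor $m+1$, which must be avoided here.

**Lemma 5** (Size of unbiased estimators). A polynomial $q$ of degree at most $k$, where $1\le k\le m$, equals $B_mb$ with $\max_x|b_x|\le2e^{15k^2/m}\|q\|$.

*Proof.* Let $\xi_1,\dots,\xi_m$ be independent Bernoulli$(v)$ variables with sum $x$, and let $e_l$ be the elementary symmetric polynomials. For each fixed $u$,

$$\sum_{l=0}^k\frac{q^{(l)}(u)}{l!}\binom ml^{-1}e_l(\xi_1-u,\dots,\xi_m-u)\tag{A.1}$$

is a function of $x$ with mean $q(v)$. Since $B_m$ is injective, it equals $b_x$ for every $u$. We may therefore evaluate it at $u=x/m$. If $x\in\{0,m\}$, this gives $b_x=q(u)$. Otherwise put $\tau^2=u(1-u)>0$.

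The numbers $y_i=\xi_i-u$ sum to zero, and their squares sum to $m\tau^2$. Hence $|\prod_i(1+zy_i)|\le\exp(m\tau^2|z|^2/2)$ for complex $z$. For $l\ge1$, Cauchy's estimate and $\binom ml\ge(m/l)^l$ give

$$\binom ml^{-1}|e_l(y)|\le(el\tau^2/m)^{l/2}.$$

On the boundary of $\mathcal E_t$, write $2z-1=\cosh t\cos\phi+i\sinh t\sin\phi$. Then

$$4|z-u|^2=\{\cos\phi-(2u-1)\cosh t\}^2+4\tau^2\sinh^2t,$$

so $t\le|z-u|/\tau$. By (F2), $|q(z)|\le e^{k|z-u|/\tau}\|q\|$ for all $z$. Cauchy's estimate then gives $|q^{(l)}(u)|/l!\le\{ek/(l\tau)\}^l\|q\|$.

The $l$th term of (A.1) is thus at most $\{e^3k^2/(lm)\}^{l/2}\|q\|$ in absolute value. Since $(A/l)^{l/2}\le e^{A/(2e)}$ for $A>0$, this is at most $2^{-l}e^{2e^2k^2/m}\|q\|$. Sum over $l$ and use $2e^2<15$. ∎

**Lemma 6** (Estimating the trend). For a regular link and any integer $K\ge1$, the control groups yield an estimator with

$$\mathbb E\|r_{\widehat\theta}-r_\theta\|\le C(n^{-1/2}+m^{-K}).$$

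For the rational link and $m\ge4$, the term $m^{-K}$ can be dropped.

*Proof.* To construct $\pi$, take nonnegative smooth functions $\pi_i$ with compact supports in $(0,1)$ and no common zero there. Scale them so that $\pi_i$ and $\pi_iQ$ have $C^i$ norm at most $2^{-i}$, and let $\pi=\sum_i\pi_i$.

Let $Z=(V_1,V_2,V_1',V_2')$, and let $\widehat Z$ be the corresponding sample proportions. Equation (3.3) involves the means of five functions $\phi(Z)$ with $\phi$ smooth on $[0,1]^4$. Given $Z$, a central moment of $\widehat Z$ of order $l$ is a polynomial in $Z$ and $1/m$ that is divisible by $m^{-\lceil l/2\rceil}$. Taylor expansion with remainder of order $2K$ gives, uniformly in $Z$,

$$\mathbb E[\phi(\widehat Z)\mid Z]=\phi(Z)+\sum_{k=1}^{K-1}m^{-k}L_k\phi(Z)+O(m^{-K}).$$

Here the $L_k$ are known differential operators with polynomial coefficients. Put $\phi_0=\phi$ and $\phi_k=-\sum_{i=1}^kL_i\phi_{k-i}$. Then $\sum_{k<K}m^{-k}\phi_k(\widehat Z)$ is uniformly bounded and has conditional bias $O(m^{-K})$.

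Averaging over groups estimates the five means with expected error $O(n^{-1/2}+m^{-K})$. For the rational link, the five functions are polynomials of degree at most four in each period's probabilities. The indicators in the proof of Lemma 1 then give bounded unbiased estimators.

Substitute the estimates into (3.3), setting $\widehat\theta=(0,1)$ if the result is undefined or has $\widehat\beta\le0$. The map from the five means to $\theta$ is Lipschitz near their true values. The map $\theta\mapsto r_\theta$ is locally Lipschitz because $(1+|x|)f(x)$ is bounded. Since also $\|r_{\widehat\theta}-r_\theta\|\le1$, this norm is always at most a constant times the error in the five means. ∎

For the last lemma, call a nonzero complex polynomial $P(v,w)$ a *relation* for $\theta$ if $P(F(x),F(\alpha+\beta x))\equiv0$.

**Lemma 7** (Degrees of relations). Let $F$ be real analytic.

(a) If $F$ is not algebraic, almost every $\theta$ has no relation.

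(b) If $F$ is algebraic, every $\theta$ has a relation $P_\theta$ of degree at most $m^*$ in each variable, whose coefficients are real polynomials in $\theta$. For almost every $\theta$, every relation has degree at least $m^*$ in $w$.

*Proof.* (a) A relation of degree at most $m$ in each variable exists exactly when the functions $F(x)^iF(\alpha+\beta x)^l$, $0\le i,l\le m$, have zero Gram determinant in $L^2[0,1]$. This determinant is real analytic in $\theta$. If the claim fails, it therefore vanishes for all $\theta$, for some $m$.

Take such a relation $P$ for $\theta=(\epsilon,1)$. The polynomial $P(v,v+\epsilon z)$ is nonzero and has total degree at most $2m$. It vanishes at $v=F(x)$, $z=\{F(x+\epsilon)-F(x)\}/\epsilon$. Normalize its coefficients and let $\epsilon\to0$ along a subsequence. The limit shows that $f$ is algebraic over $\mathbb R(F)$, within the field of quotients of real-analytic functions.

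Using $\theta=(0,1+\epsilon)$ shows the same for $xf(x)$. Their quotient $x$ is then algebraic over $\mathbb R(F)$, so $F$ is algebraic.

(b) Write $A(x)=\alpha+\beta x$. Let $P_\theta$ be the resultant in $x$ of $H(x,v)$ and $H(A(x),w)$. These are nonproportional irreducible polynomials, so $P_\theta\ne0$. It is a relation, and its degree in each variable is at most $d_xd_v$.

For the lower bound, let $S\subset\mathbb C$ be the finite set of $x$ at which $H(x,\cdot)$ has fewer than $d_v$ distinct roots. Fix $v_0$ such that $H(\cdot,v_0)$ has distinct roots $x_1,\dots,x_{d_x}$, none in $S$. Consider three conditions on $\theta$:

1. The sets $S$ and $A^{-1}S$ are disjoint.
2. No $A(x_i)$ lies in $S$.
3. For $i\ne l$, the polynomials $H(A(x_i),\cdot)$ and $H(A(x_l),\cdot)$ have no common root.

Each fails only inside the zero set of a nonzero polynomial in $\theta$. For the third, the resultant in $w$ of $H(y,w)$ and $H(y',w)$ is nonzero, and $\theta\mapsto(A(x_i),A(x_l))$ is a linear automorphism of $\mathbb C^2$. So all three hold for almost every $\theta$.

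By irreducibility, loops around points of $S$ permute the branches of $F$ transitively. By condition 1, they can be chosen to fix every branch of $F\circ A$. The symmetric statement holds for loops around points of $A^{-1}S$. Analytic continuation therefore reaches every pair of branches. Hence any relation $P$ vanishes at $(v,w)$ whenever $H(x,v)=H(A(x),w)=0$ for some $x\notin S\cup A^{-1}S$.

Dividing out powers of $v-v_0$ leaves a relation, so we may assume $P(v_0,\cdot)\not\equiv0$. By conditions 2 and 3, this polynomial has at least $d_xd_v$ distinct roots. ∎

### A.2 Proofs

**Proof of Proposition 1.** By Lemma 1, two laws that give the same baseline answers assign the same integral to the best degree-$m$ approximation of $r_\theta(v_j)$. This gives the upper bound. Lemma 2 with $k=m$ gives the lower bound. ∎

**Proof of Proposition 2.** Identify $\theta$ with the affine map $A_\theta(x)=\alpha+\beta x$, so that $r_\theta=F\circ A_\theta\circ Q$. For $0<\rho<1$, let $\mathcal G_\rho$ be the set of trends such that

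$$r_\theta(v)=\lambda_\theta v\,\{1+O(v^\rho)\}\quad\text{as }v\to0,\qquad\text{for some }\lambda_\theta>0.$$

This form is preserved by composition and inversion. So $\mathcal G_\rho$ is a group of affine maps, and $\theta\mapsto\lambda_\theta$ is multiplicative.

*Step 1: if $\beta<1$ and $E_m(r_\theta)=O(m^{-2-2\rho})$, then $\theta\in\mathcal G_\rho$.* Lemma 3 gives $r_\theta(v)=\lambda v+O(v^{1+\rho})$. Since $A_\theta(x)\ge x$ for very negative $x$, we have $r_\theta(v)\ge v$ near zero. Thus $\lambda\ge1$.

*Step 2: if $\mathcal G_\rho$ is not abelian, then $F(-x)\ge cx^{-1/\rho}$ for large $x$.* A nontrivial commutator is a translation with $\lambda=1$. After inverting it if necessary, it is $x\mapsto x-\tau$ with $\tau>0$. The numbers $v_k=F(-k\tau)$ then satisfy $v_{k+1}=v_k\{1+O(v_k^\rho)\}$, so

$$v_{k+1}^{-\rho}=v_k^{-\rho}+O(1).$$

Hence $v_k\ge ck^{-1/\rho}$, and the claim follows from monotonicity of $F$.

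*Step 3: if some $\mathcal G_\rho$ contains a trend with $\beta<1$, then $F(-x)\asymp x^{-\nu}$ for some $\nu>p$.* Let $x_0$ be the fixed point of that trend, and put $u_k=F(x_0-\beta^{-k})$. Then

$$u_k=r_\theta(u_{k+1})=\lambda_\theta u_{k+1}\{1+O(u_{k+1}^\rho)\}.$$

The moment condition gives $u_k=O(\beta^{kp})$, so $\sum_ku_k^\rho<\infty$. Therefore $\lambda_\theta^ku_k$ has a finite positive limit. By monotonicity, $F(-x)\asymp x^{-\nu}$ with $\nu=\log\lambda_\theta/\log(1/\beta)$. Finiteness of $\int_1^\infty x^{p-1}F(-x)\,dx$ forces $\nu>p$.

*Step 4: conclusion.* If the hypothesis of Step 3 holds, choose $\rho\in(1/\nu,1/p)$. Then $\mathcal G_\rho$ is abelian by Step 2. If it fails, choose any $\rho\in(0,1/p)$; then $\mathcal G_\rho$ has no element with $\beta<1$.

Commuting affine maps with slopes different from one have the same fixed point. In either case, then, there is an $x_*$ such that every element of $\mathcal G_\rho$ with $\beta<1$ has $\alpha=(1-\beta)x_*$. Put $s=2+2\rho$. By Step 1, $m^sE_m(r_\theta)$ is unbounded for every trend satisfying (3.2).

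For such a trend, choose increasing $m_i$ with $m_i^sE_{m_i}(r_\theta)\ge4^i$. By Proposition 1, choose $G^{(i)}$ with $\operatorname{wid}_{m_i}(\theta,G^{(i)})\ge E_{m_i}(r_\theta)$. Let $G_1=\sum_{i\ge1}2^{-i}G^{(i)}$. Varying only the $i$th component shows that $m_i^s\operatorname{wid}_{m_i}(\theta,G_1)\ge2^i$. This proves (a).

For (b), choose $\nu>p$ with $2+2/\nu\ge s$ and use the Student width bound in Proposition 6. The proof of that bound does not use the present proposition. ∎

**Proof of Proposition 3.** (a) Take $G$ and $\widetilde G$ from Lemma 2 with $k=k^+$, and let the treated potential outcomes be constant. If $k=m$, the two laws of the data coincide.

Otherwise, the total variation distance for one treated group equals that for $X_{g0}$, namely

$$\tfrac12\sup_{\max|b_x|\le1}\int B_mb(v_j)\,d(G-\widetilde G)\le\sup_{\max|b_x|\le1}E_k(B_mb).$$

On $\mathcal E_t$ we have $|B_mb|\le\cosh^mt\le e^{mt^2/2}$. Applying (F2) with $t=k/m$ bounds the distance by $(2m/k)e^{-k^2/(2m)}\le2n^{-9/2}$. The distance for the whole sample is thus at most $2n^{-7/2}\le1/2$.

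The two values of $\Delta_j$ differ by at least $2E_k(r_\theta)-\delta$. The sum of the two risks is at least this difference times one minus the total variation distance. Letting $\delta\to0$ gives $R_{n,m}\ge E_k(r_\theta)/2$.

For the bound $cn^{-1/2}$, fix $G_1$ and let an independent coin decide whether a group's treated outcomes all equal $0$ or all equal $2$. Estimating $\Delta_j$ is then estimating a Bernoulli mean from $n$ draws.

(b) Condition on the control groups and bound the bias and standard deviation of $\widehat\Delta$. The conditional risk is at most $\Lambda(r_{\widehat\theta})+\|r_{\widehat\theta}-r_\theta\|+n^{-1/2}$. Since $\Lambda$ is 1-Lipschitz,

$$R_{n,m}(\widehat\Delta)\le\Lambda(r_\theta)+2\,\mathbb E\|r_{\widehat\theta}-r_\theta\|+n^{-1/2}.\tag{A.2}$$

Let $k=\min\{m,\sqrt{m\log n}\}$. By Lemma 6, the middle term is $O(n^{-1/2}+k^{-s})$. If $k<8$, the bound $\Lambda(r_\theta)\le1$ suffices.

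Otherwise, sum the dyadic pieces of $r_\theta$ with $2^i\le k/8$. The sum approximates $r_\theta$ to within $Ck^{-s}$. By Lemma 5, it equals $B_mb$ with

$$\max_x|b_x|\le C\sum_{2^i\le k/8}2^{-is}e^{15\cdot4^i/m}\le C+Cm^{-s/2}n^{1/4}.$$

The last step splits the sum at $4^i=m$ and uses $15k^2/(64m)\le\frac14\log n$. Since $m^{-s/2}n^{-1/4}\le C(m\log n)^{-s/2}\le Ck^{-s}$, we obtain $\Lambda(r_\theta)\le C(n^{-1/2}+k^{-s})$.

The matching lower bound follows from (a). If $m\le n^{1/s}$, then $k^+\asymp k$. If $m>n^{1/s}$, then $k^{-s}\le Cm^{-s/2}\le Cn^{-1/2}$.

(c) The width bound in Proposition 6 gives $E_k(r_\theta)\le Ce^{-c_0k}$, and we may assume $c_0\le1$. For $m<60/c_0$, use $\Lambda(r_\theta)\le1$. Otherwise, sum the dyadic pieces with $2^i\le c_0m/60$. The approximation error is $O(e^{-cm})$. By Lemma 5, the coefficients are bounded by

$$C\sum_i\exp(-c_02^i/2+c_02^i/4)<\infty.$$

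Now apply (A.2) and the last statement of Lemma 6. ∎

**Proof of Proposition 4.** (a) Take $s<3$ from Proposition 2. Choose $a\in(1/3,1/s)$ and $\eta\in(s/(2s+2),3/8)$.

Suppose $m=O(n^a)$ and $R_{n,m}=O(n^{-1/2})$. Then $k^+\le n^{1/(2s)}$ for large $n$. For a large integer $l$, take $n=\lfloor l^{2s}\rfloor$, so that $k^+\le l$. Proposition 3(a) gives $E_l(r_\theta)\le2R_{n,m}=O(l^{-s})$, contradicting Proposition 2.

Suppose instead that $R_{n,m}=O(N^{-\eta})$. Proposition 3(a) forces $n\ge cN^{2\eta}$, so $m\le CN^{1-2\eta}$. Hence, for large $N$,

$$k^+\le CN^{1/2-\eta}\sqrt{\log N}\le N^{\eta/s}.$$

Taking $N=\lfloor l^{s/\eta}\rfloor$ gives the same contradiction.

(b) Take $\nu>2$ so close to $2$ that $s=2+2/\nu$ satisfies $as\ge1$ and $s/(2s+2)\ge\eta$. For the $t_\nu$ link and $K=3$, Proposition 3(b) gives $R_{n,m}(\widehat\Delta)\le C(n^{-1/2}+m^{-s/2})$. This proves the first claim. For the second, take $m\asymp N^{1/(s+1)}$ and $n\asymp N^{s/(s+1)}$. ∎

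**Proof of Proposition 5.** Exclude the null sets in Lemma 7.

(a) The convexity argument follows Chamberlain (2010). If $m<m^*$, the functions $v^ir_\theta(v)^l$, $0\le i,l\le m$, are linearly independent. By analyticity they are independent on every interval, so their products in $v_1$ and $v_2$ are independent on a rectangle in $\mathcal T$.

Let $M_\theta(v_1,v_2)$ be the vector of nonconstant monomials in Lemma 1. Its range lies in no affine hyperplane. Its mean under $G_0$ is therefore interior to the convex hull of its range. Otherwise, some nonzero affine function of $M_\theta$ would be nonnegative with mean zero, which full support and continuity rule out.

The mean is then interior to the convex hull of finitely many values $M_\theta(v^{(i)})$. For every $\theta'$ near $\theta$, it remains in the convex hull of the values $M_{\theta'}(v^{(i)})$. By Lemma 1, each such $\theta'$ fits the data.

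(b) By Lemmas 1 and 7, every $\theta'$ in the identified set solves the two equations

$$\mathbb E[P_{\theta'}(V_l,V_l')]=0,\qquad l=1,2.$$

Differentiate the identity $P_\theta(F(x),F(\alpha+\beta x))=0$ in $\theta$. It follows that row $l$ of the Jacobian of these equations at $\theta$ is $-\mathbb E[\psi(x_l)(1,x_l)]$, where $x_l=Q(V_l)$ and

$$\psi(x)=f(\alpha+\beta x)\,\partial_wP_\theta(F(x),F(\alpha+\beta x)).$$

The polynomial $\partial_wP_\theta$ is nonzero and has degree below $m^*$ in $w$. So $\psi\not\equiv0$ by Lemma 7(b).

For a suitable point mass $G_0$, the determinant $\psi(x_1)\psi(x_2)(x_2-x_1)$ is thus nonzero. The entries of the Jacobian are means of polynomials in $(V_l,V_l')$. The determinant is therefore continuous in total variation, and it is a nonzero polynomial along the segment from any law to that point mass. It is nonzero on an open dense set of laws, and there the inverse function theorem isolates $\theta$.

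(c) If $d_v=1$, then $F$ is a rational function. Its finite limits at $\pm\infty$ would then agree, which is impossible. So $d_v\ge2$. The rational link satisfies $v(1-v)x=2v-1$, which gives $m^*=2$.

By Puiseux's theorem, an algebraic link has $|Q(v)|\sim cv^{-l/k}$ as $v\to0$, for positive integers $l$ and $k\le d_x$. Finite variance means $\int_0^1Q^2<\infty$, which requires $l/k<1/2$. Hence $d_x\ge3$ and $m^*\ge6$.

For $U=2\sinh(L/3)$, we have $Q(v)=z-1/z$ with $z^3=v/(1-v)$. This link is analytic, has finite variance, and satisfies

$$v(1-v)(x^3+3x)=2v-1.$$

So its $m^*$ is at most six. ∎

**Proof of Proposition 6.** I first bound $E_m(r_\theta)$, which gives the widths by Proposition 1. All four links are regular and symmetric. Symmetry gives $1-r_{(\alpha,\beta)}(1-v)=r_{(-\alpha,\beta)}(v)$, so it suffices to study $v\to0$.

*Probit.* Let $x=Q(v)$. By induction,

$$r_\theta^{(K)}(v)=\frac{T_K(x)f(\alpha+\beta x)}{f(x)^K},\qquad T_1=\beta,\qquad T_{K+1}=T_K'+\{(K-\beta^2)x-\alpha\beta\}T_K.$$

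No $T_K$ is the zero polynomial when $\theta\ne(0,1)$. If the factor in braces is nonzero, this follows by comparing degrees. If it is zero, then $\alpha=0$ and $\beta^2=K\ge2$, so $T_K$ has degree $K-1\ge1$ and $T_K'\ne0$.

Now $f(\alpha+\beta x)=cf(x)^{\beta^2}e^{-\alpha\beta x}$ and $f(x)\sim v|x|$. Both $|x|$ and $e^{-\alpha\beta x}$ are regularly varying in $v$ with index zero, because $Q(yv)-Q(v)\to0$. So $v^K|r_\theta^{(K)}(v)|$ is regularly varying with index $\beta^2$, and Lemma 4 applies.

*Logit.* Here

$$r_\theta(v)=\frac{e^\alpha v^\beta}{e^\alpha v^\beta+(1-v)^\beta}.$$

Near zero this is $v^\beta$ times a convergent power series in $v$ and $v^\beta$ with constant term $e^\alpha$. For noninteger $\beta$, termwise differentiation gives $v^K|r_\theta^{(K)}(v)|\sim cv^\beta$. Apply Lemma 4.

*Student.* Integrating the expansion of the density at infinity gives $F(-1/u)=\chi(u)^\nu$ for small $u>0$. Here $\chi$ is odd and analytic near zero, with $\chi'(0)>0$. The trend sends $u$ to $u/(\beta-\alpha u)$. Therefore $r_\theta(v)=v\,\Psi(v^{1/\nu})$, where $\Psi$ is analytic near zero and

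$$\Psi(z)=\beta^{-\nu}\Big\{1+\frac{\nu\alpha}{\beta\chi'(0)}z+O(z^2)\Big\}.$$

It follows that $v^4|r_\theta^{(4)}(v)|=O(v^{1+1/\nu})$ for every $\theta$. When $\alpha\ne0$, it is asymptotic to a positive multiple of $v^{1+1/\nu}$, since $1+1/\nu$ is not an integer. Apply Lemma 4 with $K=4$.

*Rational.* The function $u=1/Q(v)=v(1-v)/(2v-1)$ is an analytic coordinate near both $0$ and $1$. In this coordinate, $r_\theta$ is $u\mapsto u/(\beta+\alpha u)$. So $r_\theta$ is analytic on a neighborhood of $[0,1]$, and (F2) gives $E_m(r_\theta)=O(e^{-cm})$.

*Risks.* Suppose $E_k(r_\theta)=k^{-s+o(1)}$. For every $\epsilon>0$, Proposition 3(a) gives

$$R_{n,m}\ge c\max\{n^{-1/2},(m\log N)^{-s/2-\epsilon}\}.$$

Since $nm\le N$, either $n\le N^{s/(s+1)}$ or $m\le N^{1/(s+1)}$. The risk is thus at least $N^{-s/(2s+2)-o(1)}$. Proposition 3(b), applied with any exponent below $s$ and with $m\asymp N^{1/(s+1)}$, $n\asymp N^{s/(s+1)}$, gives the matching upper bound. The last row follows from Proposition 3(a) and (c). ∎

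## B Extension to More Categories

Propositions 3 and 4 hold for any number $J\ge3$ of categories with fixed cutoffs.

For the upper bounds, merge categories until three remain, keeping the cutoff $\kappa_j$. The merged outcome satisfies Assumptions 1–3 and has the same $\Delta_j$.

For the lower bounds, draw $v$ from the two laws of $V_j$ used in the proof of Proposition 3(a). Give each treated group the scale $\sigma_{g0}=\sigma$ and the location $\mu_{g0}=\kappa_j-\sigma Q(v)$. Neither $\Delta_j$ nor the law of $X_{g0}$ depends on $\sigma$. As $\sigma\to0$ with $n$ and $m$ fixed, all baseline answers of treated groups lie in $\{j-1,j\}$ with probability tending to one. The total variation bound therefore holds up to a vanishing term, and the rest of the proof is unchanged.
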